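# A multiscale smoothing Newton-type algorithm for semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Ling, Ni, Qi and Wu gave a smoothing Newton-type method for the KKT system of a semi-infinite program that solves one linear system per iteration. Their global convergence theorem needs the number of attainers, nonsingular Jacobians, a CD-regular accumulation point and two further conditions on the iterates. We present a method, based on a multiscale smoothing of the constraints, whose global convergence needs none of these. We assume that the data are twice continuously differentiable and that the index set satisfies the Mangasarian–Fromovitz condition. Then: (a) every accumulation point of the outputs is a Fritz John point or a stationary point of the constraint violation; (b) if the data and their first two derivatives are bounded near the iterates, the global phase meets the corresponding optimality conditions, including those of the lower level, to accuracy $\eta$ in $O(\eta^{-2}\log^3(1/\eta))$ iterations with one linear system each; (c) this bound is independent of the number of variables, and no deterministic method has such a bound with a smaller exponent; (d) under CD-regularity at an accumulation point, the method converges superlinearly. No convexity or concavity is assumed. The cost of one iteration grows exponentially with the dimension of the index set.

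**Keywords** Semi-infinite programming · KKT system · Smoothing method · Global convergence · Iteration complexity

## 1 Introduction

We study the semi-infinite programming (SIP) problem

$$\min\{f(x): g(x,v)\le 0\ \ \forall v\in V\},\qquad V=\{v\in R^m: c(v)\le 0\}. \tag{1.1}$$

Here $f:R^n\to R$, $g:R^n\times R^m\to R$ and $c:R^m\to R^q$ are twice continuously differentiable, and $V$ is nonempty and compact. After an affine change of the index we may take $V\subset[0,\frac12]^m$. Put $\psi(x)=\max_{v\in V}g(x,v)$. The KKT conditions of (1.1) and of the lower level problem defining $\psi$ together form the system

$$\begin{cases}\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i)=0,\qquad \psi(x)\le0,\\ u_i>0,\quad g(x,v^i)=0,\\ u_i\nabla_vg(x,v^i)=\nabla c(v^i)w^i,\\ w^i\ge0,\quad c(v^i)\le0,\quad (w^i)^Tc(v^i)=0,\qquad i=1,\dots,p.\end{cases} \tag{1.2}$$

In a solution, $x$ is a *stationary point* and the $v^i$ are its *attainers*.

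Semismooth and smoothing Newton methods for such systems were developed in [12,20,22]. Ling, Ni, Qi and Wu [14] enforced $\psi(x)\le0$ through the integral of $[g(x,\cdot)]_+$ while solving only one linear system per iteration. Their main result [14, Theorem 5.5 and Corollary 5.1] gives superlinear convergence to a solution under four hypotheses:

- a suitable $p$ is supplied;
- the Jacobian is nonsingular at every iterate;
- the system is CD-regular at an accumulation point;
- two ratios formed from the iterates stay away from zero.

No iteration bound is given, and the choice of $p$ is left open.

Other methods obtain global guarantees at a different price. Those of [21,23] solve a nonlinear program at each step. The entropy smoothing method of [24] is a gradient method with an asymptotic analysis. Prox-linear and feasible direction methods reach accuracy $\eta$ in $O(\eta^{-2})$ steps [7,11], but each step is an optimization problem, which for (1.1) is again semi-infinite. For minimizing a function such as $\psi$, the bounds of [5] give $\tilde O(\eta^{-4})$ or $\tilde O(n\eta^{-2})$ global solutions of the lower level problem.

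Recent complexity results for nonconvex SIP impose a regularity condition on the constraint and restrict the lower level problem. They give $O(\eta^{-3})$ iterations if it is strongly concave or satisfies a Polyak–Łojasiewicz inequality [15], and $O(\eta^{-4})$ outer iterations if it is concave [16]. The $O(\eta^{-7/4})$ bound of [10] needs Lipschitz Hessians and depends on the number of constraints, which must be finite. The accuracy measures and the costs of an iteration differ among these papers.

We keep the smoothness assumptions of [14] and its single linear system per iteration, but change the algorithm. Our standing assumption is a constraint qualification for the index set, which justifies the last two lines of (1.2):

**(A1)** If $v\in V$, $w\ge0$, $w^Tc(v)=0$ and $\nabla c(v)w=0$, then $w=0$.

We prove global convergence, in the sense of (a) in the abstract, without the four hypotheses above (Theorem 5.3). If the data and their first two derivatives are bounded near the iterates, then $O(\eta^{-2}\log^3(1/\eta))$ iterations give an $\eta$-solution of the Fritz John form of (1.2), or an $\eta$-stationary point of $\psi$ (Theorem 5.1). The constant depends on that bound and on the index set, but not on $n$. For this class the exponent 2 is optimal (Theorem 5.2). To our knowledge, such a bound was not known for any SIP method with one linear system per iteration. Under CD-regularity we retain superlinear convergence without knowing $p$ (Theorem 5.4). That last part follows the classical two-phase pattern [9]; the main contribution is Theorem 5.1.

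The following observation motivates the method. The entropy smoothing $t\log\int e^{g/t}dv$ spreads its weight over indices where $\|\nabla_vg\|$ is of order $\sqrt t$. The lower level equations in (1.2) therefore call for $t\approx\eta^2$. Its Hessian is stable only over steps of length about $t$, so a Newton step gains about $\eta t$, which leads to $\eta^{-3}$ iterations. We instead compare indices at distance $\rho$ at a temperature proportional to $\rho$. Since their gradients $\nabla_xg$ differ by $O(\rho)$, steps of length nearly $\eta$ become safe on all scales at once.

Several ingredients have precedents. The recursion that we use is a lattice form of the Parisi recursion from spin glass theory [17], and scale-dependent temperatures occur in chaining methods of learning theory [1]. Bounding third derivatives by second derivatives is Bach's quasi-self-concordance [2], which is used for Newton-type steps on log-sum-exp functions in [4,6]. Our merit function is a smoothed improvement function from the method of centers [18].

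Section 2 defines approximate solutions. Section 3 constructs the smoothing functions, Sect. 4 states the algorithm, and Sect. 5 contains the convergence analysis. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|_\infty$ for the maximum norm, $[a]_+=\max\{a,0\}$, and $\partial$ for the Clarke Jacobian. The columns of $\nabla c$ are the $\nabla c_j$. The symbol $\tilde O$ hides logarithmic factors. For $L\ge1$, the data are *$L$-bounded at $x$* if $|f|$, $|g|$ and the norms of their full gradients and Hessians are at most $L$ on $\{x':\|x'-x\|\le1\}\times[0,\frac12]^m$. The letter $C$ denotes constants that depend only on $L$, $m$ and $c$.

## 2 A semismooth reformulation and approximate solutions

Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function. As in [14], for $z=(x,(u_i,v^i,w^i)_{i\le p})$ let $P(z)$ have the blocks

$$\nabla f(x)+\sum_iu_i\nabla_xg(x,v^i),\quad \phi(u_i,-g(x,v^i)),\quad \nabla c(v^i)w^i-u_i\nabla_vg(x,v^i),\quad \phi(w^i_j,-c_j(v^i)).$$

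We allow $p=0$. A zero of $P$ with $\psi(x)\le0$ solves (1.2) once the indices with $u_i=0$ are deleted. The map $P$ is *CD-regular* at $z$ if every matrix in $\partial P(z)$ is nonsingular.

**Lemma 2.1** ([19], [8, Chap. 7]) *The map $P$ is locally Lipschitz. For every $z^*$,*

$$\sup_{Q\in\partial P(z)}\|P(z)-P(z^*)-Q(z-z^*)\|=o(\|z-z^*\|).$$

*The right side is $O(\|z-z^*\|^2)$ if the second derivatives of $f,g,c$ are locally Lipschitz. If $P$ is CD-regular at a zero $z^*$, then $z^*$ is an isolated zero, and the matrices in $\partial P(z)$ have uniformly bounded inverses for $z$ near $z^*$.*

Problem (1.1) may be infeasible or lack multipliers, so we measure accuracy in Fritz John form.

**Definition 2.1** An *$\eta$-solution* consists of $x\in R^n$, an integer $0\le p\le n+1$, weights $\lambda_0,\dots,\lambda_p\ge0$ with sum 1, indices $v^i\in V$ and vectors $\gamma^i\in R^q_+$ such that, for $i=1,\dots,p$,

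$$\Big\|\lambda_0\nabla f(x)+\sum_{i=1}^p\lambda_i\nabla_xg(x,v^i)\Big\|\le\eta, \tag{2.1}$$

$$g(x,v^i)\ge[\psi(x)]_+-\eta, \tag{2.2}$$

$$\|\nabla_vg(x,v^i)-\nabla c(v^i)\gamma^i\|^2-(\gamma^i)^Tc(v^i)\le\eta^2, \tag{2.3}$$

$$\psi(x)\le\eta\quad\text{or}\quad\lambda_0=0. \tag{2.4}$$

In a $0$-solution, either $x$ is a feasible Fritz John point, or $\psi(x)>0$ and $0\in\partial\psi(x)$. When $\lambda_0>0$ we associate a vector $z$ with an $\eta$-solution by

$$u_i=\lambda_i/\lambda_0,\qquad w^i=u_i\gamma^i. \tag{2.5}$$

The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at $x$ if $\psi(x)<0$, or if some $d$ satisfies $\nabla_xg(x,v)^Td<0$ for all maximizers $v$ of $g(x,\cdot)$ on $V$.

**Lemma 2.2** *Let (A1) hold. A sequence of $\eta_\nu$-solutions with $\eta_\nu\to0$ and $x^\nu\to x^*$ has a subsequence converging to a $0$-solution. If EMFCQ holds at $x^*$, then the limit has $\lambda_0>0$ and $x^*$ is stationary.*

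*Proof* Pass to a subsequence on which $p$ is constant and the $\lambda_i$ and $v^i$ converge. If some $\gamma^i$ were unbounded, then by (2.3) a limit of $\gamma^i/\|\gamma^i\|$ would violate (A1). So we may assume that the $\gamma^i$ converge, and (2.1)–(2.4) pass to the limit.

Suppose the limit has $\lambda_0=0$. Then $p\ge1$, and (2.2) shows that $\psi(x^*)\ge0$ and that every $v^i$ is a maximizer. Hence (2.1) contradicts EMFCQ. If $\lambda_0>0$, then $x^*$ is feasible and (2.5) gives a zero of $P$. □

**Remark** Suppose EMFCQ holds on a compact set. By Lemma 2.2, the $\eta$-solutions in that set have $\lambda_0$ bounded away from zero when $\eta$ is small. Since $|\phi(a,b)|\le4|\min\{a,b\}|$, both $[\psi(x)]_+$ and every component of $P(z)$ are then $O(\eta)$.

## 3 Smoothing functions

Fix an integer $K\ge1$ and put

$$\varepsilon=2^{-K},\quad \Theta=40m(K+1),\quad \delta=\Theta\varepsilon,\quad \rho_k=2^{-k},\quad t_k=\varepsilon\rho_k .$$

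Note that $\varepsilon\le\delta\le40m$ and $t_K=\varepsilon^2$. Let $W=W_K\subset V$ be a set of at most $\varepsilon^{-2m}$ nodes such that every point of $V$ is within $\varepsilon^2$ of a node in the maximum norm. It suffices to divide $[0,\frac12]^m$ into cubes of side $\varepsilon^2$ and take one point of $V$ from each cube that meets $V$. We regard these sets as given.

Let $\Lambda_k=\rho_kZ^m$ for $0\le k\le K$, and let $\Lambda_{K+1}=W+Z^m$. Given $h:W\to R$, let $h_{K+1}$ be its $Z^m$-periodic extension. For $k=K,\dots,0$ define

$$h_k(y)=t_k\log\sum_{y'\in\Lambda_{k+1}}\exp\Big(\frac{h_{k+1}(y')}{t_k}-\frac{\|y'-y\|^2}{2\rho_k^2}\Big),\qquad y\in\Lambda_k. \tag{3.1}$$

The smoothed maximum and the *aggregated constraint* are

$$\mathcal N(h)=h_0(0),\qquad G(x)=\mathcal N(g(x,\cdot)).$$

Every $h_k$ is periodic. After grouping terms modulo $Z^m$, (3.1) is a finite sum with fixed positive weights. Thus $\mathcal N$ is smooth, convex and nondecreasing, and $\mathcal N(h+a)=\mathcal N(h)+a$ for constants $a$.

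The recursion defines a Markov chain $y_0=0,y_1,\dots,y_{K+1}$ with $y_k\in\Lambda_k$ and

$$\Pr(y_{k+1}=y'\mid y_k=y)=\exp\Big(\frac{h_{k+1}(y')-h_k(y)}{t_k}-\frac{\|y'-y\|^2}{2\rho_k^2}\Big). \tag{3.2}$$

The chain serves only to describe weighted sums; the algorithm is deterministic. Let $\pi_h$ be the law of the node $v\in W$ congruent to $y_{K+1}$. By the chain rule, $\pi_h=\nabla\mathcal N(h)$. Write $E_k$ for expectation given $y_0,\dots,y_k$. For $0\le k\le K$ put

$$\zeta_k=\frac{y_{k+1}-y_k}{\rho_k},\qquad T_k=\frac{|y_{K+1}-y_k|_\infty}{\rho_k},\qquad R_k=\frac{E_kT_k+E_{k+1}T_k}2 .$$

From a fixed $y_k$, a steep function $h$ can force a very long jump. The next lemma shows that the chain rarely visits such points, whatever $h$ is.

**Lemma 3.1** *For every $h$, each of the events $\{\max_kR_k>\Theta\}$ and $\{|\zeta_K|_\infty>\Theta\}$ has probability at most $\varepsilon^4/16$.*

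*Proof* Let $a$ be a coordinate unit vector or its negative, and let $Z_k=\exp(h_k/t_k)$. Completing the square in (3.2) gives

$$E_ke^{a^T\zeta_k}=e^{1/2}\,\frac{Z_k(y_k+\rho_ka)}{Z_k(y_k)} .$$

By Jensen's inequality,

$$E_ke^{a^T\zeta_k/2}\le e^{1/4}\Big(\frac{Z_k(y_k+\rho_ka)}{Z_k(y_k)}\Big)^{1/2}. \tag{3.3}$$

For $k=0$ the ratio is 1 by periodicity. Let $k\ge1$. Since $t_{k-1}=2t_k$, the probability of moving from $y_{k-1}$ to $y\in\Lambda_k$ is $Z_k(y)^{1/2}e^{-\|\zeta\|^2/2}/Z_{k-1}(y_{k-1})$, where $\zeta=(y-y_{k-1})/\rho_{k-1}$. Hence (3.3) yields

$$E_{k-1}e^{a^T(\zeta_k-\zeta_{k-1})/2}\le\frac{e^{1/4+1/8}}{Z_{k-1}(y_{k-1})}\sum_{y\in\Lambda_k}Z_k(y+\rho_ka)^{1/2}e^{-\|\zeta+a/2\|^2/2}=e^{3/8}.$$

The last equality holds because $y\mapsto y+\rho_ka$ permutes $\Lambda_k$ and changes $\zeta$ to $\zeta+a/2$.

Put $\zeta_{-1}=0$ and $D_j=a^T(\zeta_j-\zeta_{j-1})/2$. We have shown that $Ee^{D_0}\le e^{3/8}$ and $E_{j-1}e^{D_j}\le e^{3/8}$ for $j\ge1$. Moreover $D_{j-2}$ is determined by $y_0,\dots,y_{j-1}$. By successive conditioning, $E\exp(\sum_{j\in J}D_j)\le e^{3|J|/8}$ for any set $J$ of indices of equal parity. The Cauchy–Schwarz inequality, applied to the even and odd indices up to $k$, gives $Ee^{a^T\zeta_k/4}\le e^{3(k+1)/16}$. Summing over the $2m$ choices of $a$,

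$$Ee^{|\zeta_k|_\infty/4}\le B:=2m\,e^{3(K+1)/16}.$$

Next, $T_k/8\le\sum_{j\ge k}2^{k-j-1}|\zeta_j|_\infty/4$, and the weights $2^{k-j-1}$ sum to at most 1. Convexity gives $Ee^{T_k/8}\le B$, and Jensen's inequality then gives $Ee^{R_k/8}\le B$. By Markov's inequality, both events have probability at most

$$(K+1)Be^{-\Theta/8}\le\exp\big((K+1)(1+m+\tfrac3{16}-5m)\big)\le16^{-(K+1)}=\varepsilon^4/16 .\qquad\Box$$

Call $v\in W$ a *peak* of $h$ if

$$h(v)\ge\max_Wh-3\delta,\qquad h(v')\le h(v)+3m\delta^2\ \text{ for all }v'\in W\text{ with }|v'-v|_\infty\le\delta. \tag{3.4}$$

So a peak is globally optimal up to $O(\delta)$ and locally optimal up to $O(\delta^2)$.

**Proposition 3.1** *For every $h$ we have $|\mathcal N(h)-\max_Wh|\le\delta$, and the peaks of $h$ have $\pi_h$-probability at least $1-\varepsilon$.*

*Proof* For $\beta>0$ and real $a$ we have $\sum_{j\in Z}e^{-(\beta j+a)^2/2}\le1+\sqrt{2\pi}/\beta$. Therefore

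$$\sum_{y'\in\Lambda_{k+1}}e^{-\|y'-y\|^2/(2\rho_k^2)}\le7^m|W|\le e^{\Theta/20}. \tag{3.5}$$

Since $\sum_{k\ge0}t_k\le2\varepsilon$, this gives $\mathcal N(h)\le\max h+\delta/10$. For the lower bound, round a maximizer of $h$ down to each lattice $\Lambda_0,\dots,\Lambda_K$. This gives a path from $0$ to the maximizer with $|\zeta_k|_\infty\le1$. Keeping only this path in (3.1) shows that $\mathcal N(h)\ge\max h-m\varepsilon$.

By (3.2), the conditional expectation $E_k\exp((h_k(y_k)-h_{k+1}(y_{k+1}))/t_k)$ equals the sum in (3.5). By Markov's inequality and Lemma 3.1, outside an event of probability at most $(K+1)e^{-19\Theta/20}+\varepsilon^4/16\le\varepsilon$ we have

$$|\zeta_K|_\infty\le\Theta,\qquad h_k(y_k)-h_{k+1}(y_{k+1})\le\Theta t_k\quad(0\le k\le K).$$

Summing over $k$ gives $h(v)\ge\mathcal N(h)-2\delta\ge\max h-3\delta$. Now let $v'\in W$ with $|v'-v|_\infty\le\delta=\Theta\rho_K$. The point $y'=y_{K+1}+v'-v$ lies in $\Lambda_{K+1}$, and $|y'-y_K|_\infty\le2\Theta\rho_K$. Keeping only this term in (3.1) gives

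$$h(v')\le h_K(y_K)+2m\Theta^2t_K\le h(v)+(\Theta+2m\Theta^2)\varepsilon^2\le h(v)+3m\delta^2 .\qquad\Box$$

We now bring in the objective. Fix $x$ and put $\tau=t_{-1}=2\varepsilon$ and $\theta=\min\{1,e^{G(x)/\tau}\}$. Define

$$S(a,b)=\tau\log\big((1-\theta)e^{a/\tau}+\theta e^{b/\tau}\big),\qquad h^s(v)=g(x,v)+\nabla_xg(x,v)^Ts .$$

The merit function at $x$ and its convex model are

$$F(s)=S\big(f(x+s)-f(x),\,G(x+s)-G(x)\big),\qquad \ell(s)=S\big(\nabla f(x)^Ts,\,\mathcal N(h^s)-G(x)\big).$$

Both $S$ and $\mathcal N$ are nondecreasing and commute with the addition of constants. So if the data are $L$-bounded at $x$, then

$$F(s)\le\ell(s)+\tfrac L2\|s\|^2\qquad(\|s\|\le1). \tag{3.6}$$

Let $\theta_s\in(0,1]$ be the partial derivative of $S$ in its second argument, at the point that defines $\ell(s)$. Then

$$\nabla\ell(s)=(1-\theta_s)\nabla f(x)+\theta_s\sum_{v\in W}\pi_{h^s}(v)\nabla_xg(x,v). \tag{3.7}$$

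Although the lowest temperature is $\varepsilon^2$, the constants in the next result are only of order $1/\varepsilon$, up to logarithms.

**Proposition 3.2** *Let the data be $L$-bounded at $x$, and put $M=\sqrt mL^3\Theta^2/\varepsilon$. For all $s,d\in R^n$,*

$$\|\nabla_s(d^T\nabla^2\ell(s)d)\|\le M\big(d^T\nabla^2\ell(s)d+\|d\|^2\big),\qquad \|\nabla^2\ell(s)\|\le17mL^2\Theta^2/\varepsilon .$$

*Proof* Add a level $-1$ to the chain. With probability $\theta_s$ the process enters the chain (3.2) for $h^s$, and we put $b=\nabla_xg(x,v)$. Otherwise it enters an absorbing state, and we put $b=\nabla f(x)$. Let $\Phi_{-1}=\ell(s)$. For $k\ge0$ let $\Phi_k=h^s_k(y_k)-G(x)$ in the first case and $\Phi_k=\nabla f(x)^Ts$ in the second.

Each $e^{\Phi_k/t_k}$ is a weighted sum of the possible values of $e^{\Phi_{k+1}/t_k}$, with weights independent of $s$. Differentiating in $s$ along a fixed path gives $\nabla\Phi_k=E_kb$. It also shows that the logarithm of the transition probability at level $k$ has gradient

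$$\xi_k=(E_{k+1}b-E_kb)/t_k,\qquad -1\le k\le K .$$

These quantities depend only on residues modulo $Z^m$, so the expectations differentiated below are finite sums. Since $E_k\xi_k=0$, a second differentiation gives $\nabla^2\Phi_k=E_k[\nabla^2\Phi_{k+1}+t_k\xi_k\xi_k^T]$. As $\nabla^2\Phi_{K+1}=0$,

$$\nabla^2\Phi_k=\sum_{j\ge k}t_jE_k[\xi_j\xi_j^T]. \tag{3.8}$$

Put $a_k=\xi_k^Td$, $U=\sum_kt_ka_k^2$ and $\Xi=\max_k\|\xi_k\|$. Then $d^T\nabla^2\ell(s)d=EU$. Differentiating once more,

$$\begin{aligned}\nabla_sEU&=\sum_{j\le k}t_kE[a_k^2\xi_j]+2\sum_kE\big[a_k(\nabla^2\Phi_{k+1}-\nabla^2\Phi_k)d\big]\\&=\sum_{j\le k}t_kE[a_k^2\xi_j]+2\sum_{k<j}t_jE[a_ka_j\xi_j],\end{aligned}$$

where we used $E_ka_k=0$ and (3.8). There are $K+2$ levels, $2|a_ka_j|\le a_k^2+a_j^2$, and $\sum_{j>k}t_j\le t_k$. Hence

$$\|\nabla_sEU\|\le2(K+2)\,E[\Xi U]. \tag{3.9}$$

We bound $\Xi$ in two ways. First, $\|\xi_k\|\le2L/t_k$ always holds, so

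$$\Xi\le2L\varepsilon^{-2},\qquad U\le8L^2\varepsilon^{-2}\|d\|^2. \tag{3.10}$$

Second, the periodic extension of $v\mapsto\nabla_xg(x,v)$ to $\Lambda_{K+1}$ is $\sqrt mL$-Lipschitz for the maximum norm. Indeed, $W$ has diameter at most $\frac12$, and distinct translates of $W$ are at least $\frac12$ apart. Take two independent endpoints, one drawn given $y_{k+1}$ and one given $y_k$, and bound their distance by the sum of their distances to $y_k$. This gives

$$\|E_{k+1}b-E_kb\|\le2\sqrt mL\rho_kR_k,\qquad\text{that is,}\qquad \|\xi_k\|\le2\sqrt mLR_k/\varepsilon\quad(k\ge0).$$

In the absorbing state these $\xi_k$ vanish, and in all cases $\|\xi_{-1}\|\le L/\varepsilon$. By Lemma 3.1, $\Xi\le2\sqrt mL\Theta/\varepsilon$ outside an event of probability at most $\varepsilon^4/16$. Using (3.10) on that event,

$$E[\Xi U]\le\frac{2\sqrt mL\Theta}{\varepsilon}EU+L^3\|d\|^2 .$$

Since $2(K+2)\le\Theta/2$, the first claim follows from (3.9). The same splitting, with $\sum_{k\ge-1}t_k\le4\varepsilon$, gives $EU\le(16mL^2\Theta^2/\varepsilon+L^2)\|d\|^2$. This proves the second claim. □

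## 4 A smoothing Newton-type algorithm

The global phase is a regularized Gauss–Newton method for $F$. It needs no Lipschitz constants as input.

**Algorithm 4.1**

**Step 0. (Initialization)** Given $K$ and $x^0$, put $\sigma=\Theta^3$ and $\nu=0$.

**Step 1. (Search direction)** Form $F$ and $\ell$ at $x=x^\nu$, and put $A=\nabla^2\ell(0)+\sigma I$. Solve $Ad=-\nabla\ell(0)$, exactly or so that

$$\|Ad+\nabla\ell(0)\|\le\delta/4,\qquad d^TAd=-\nabla\ell(0)^Td. \tag{4.1}$$

**Step 2. (Stopping test)** If $\|d\|\le\varepsilon$ and $\|\nabla\ell(d)\|\le\delta$, go to Step 4.

**Step 3. (New iterate)** Let $\alpha$ be the largest of $1,\frac12,\frac14,\dots$ with $F(\alpha d)\le-\frac\alpha2d^TAd$. Put $x^{\nu+1}=x^\nu+\alpha d$, increase $\nu$ by one, and go to Step 1.

**Step 4. (Output)** If $\theta_d\le\varepsilon$, return $x$ with $p=0$ and $\lambda_0=1$. Otherwise let $\bar b$ be the mean of $\nabla_xg(x,v)$ under $\pi_{h^d}$ conditioned on the peaks of $h^d$. By Carathéodory's theorem, write $\bar b=\sum_{i=1}^p\beta_i\nabla_xg(x,v^i)$ as a convex combination over $p\le n+1$ peaks. Let $\gamma^i\ge0$ minimize the left side of (2.3). Return these data with $\lambda_0=1-\theta_d$ and $\lambda_i=\theta_d\beta_i$.

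The minimum in Step 4 is attained, because a nonnegative convex quadratic attains its infimum on $R^q_+$. Step 4 is executed only once.

**Lemma 4.1** *Let the data be $L$-bounded at $x^\nu$, and suppose the stopping test fails. Then Step 3 ends after at most $CK$ trials, and*

$$F(\alpha d)\le-\Delta,\qquad \Delta:=\frac{\delta^2}{48mL^7\Theta^3}.$$

*Proof* Put $r=1/(2M)$ and $D=d^TAd\ge\sigma\|d\|^2$. Then $r\le\varepsilon$ and $\sigma r=\delta/(2\sqrt mL^3)\le\delta/2$.

Let $\|s\|\le r$ and $\chi(a)=s^T\nabla^2\ell(as)s+\sigma\|s\|^2$. Proposition 3.2 gives $|\chi'|\le M\|s\|\chi\le\chi/2$, so $\chi\le2s^TAs$ on $[0,1]$. Taylor's formula and Proposition 3.2 now give

$$\ell(s)\le\nabla\ell(0)^Ts+s^TAs,\qquad \|\nabla\ell(s)-\nabla\ell(0)-\nabla^2\ell(0)s\|\le Ms^TAs. \tag{4.2}$$

Suppose $D\le\sigma r^2$. Then $\|d\|\le r\le\varepsilon$, and by (4.1) and (4.2),

$$\|\nabla\ell(d)\|\le\delta/4+\sigma r+M\sigma r^2\le\delta .$$

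The stopping test would then succeed. Hence $D>\sigma r^2$.

Let $\alpha\le\min\{1/(3L),\,r/\|d\|\}$. By (3.6), (4.1) and (4.2),

$$F(\alpha d)\le-\alpha D+(1+L/2)\alpha^2D\le-\alpha D/2 .$$

So the accepted $\alpha$ is at least half of this minimum. By (4.1) and (3.7) we have $\|d\|\le L/\sigma$, which bounds the number of trials. Finally, $rD/\|d\|\ge r\sqrt{\sigma D}\ge\sigma r^2$. Thus $\alpha D/2\ge\sigma r^2/(12L)=\Delta$. □

The function $F$ changes with $x$. We track progress through $G$ and

$$Y(x)=(1-e^{G(x)/\tau})\,e^{-f(x)/\tau}.$$

**Lemma 4.2** *Suppose $F(s)\le-\Delta<0$, and put $x^+=x+s$. If $G(x)\ge0$, then $G(x^+)\le G(x)-\Delta$. If $G(x)<0$, then $G(x^+)<0$ and*

$$Y(x^+)\ge Y(x)+(1-e^{-\Delta/\tau})e^{-f(x^+)/\tau},\qquad Y(x^+)\ge e^{\Delta/\tau}Y(x). \tag{4.3}$$

*Proof* In the first case $\theta=1$ and $F(s)=G(x^+)-G(x)$. In the second case the hypothesis reads

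$$Y(x)e^{f(x^+)/\tau}+e^{G(x^+)/\tau}\le e^{-\Delta/\tau}.$$

This gives $G(x^+)<0$ and the first inequality in (4.3). The second follows from the first, since $e^{-f(x^+)/\tau}\ge Y(x^+)$. □

**Proposition 4.1** *Let (A1) hold. If Algorithm 4.1 stops at a point $x$ at which the data are $L$-bounded, then its output is a $C\delta$-solution.*

*Proof* By Proposition 3.1 and the density of $W$,

$$|G(x)-\psi(x)|\le\delta+\sqrt mL\varepsilon^2\le C\delta. \tag{4.4}$$

Step 4 either drops a weight $\theta_d\le\varepsilon$ or conditions on an event of probability at least $1-\varepsilon$. In both cases the vector (3.7) changes by at most $2L\varepsilon$. This proves (2.1). If $\lambda_0>0$, then $\theta_d<1$, so $\theta<1$ and $G(x)<0$. Thus (4.4) gives (2.4).

It remains to treat $\theta_d>\varepsilon$. Since $\|d\|\le\varepsilon$, we have $|h^d-g(x,\cdot)|\le L\varepsilon$. Both arguments of $S$ in $\ell(d)$ lie in $[-L\varepsilon,L\varepsilon]$, so $\theta_d\le e^L\theta$. Therefore

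$$G(x)\ge\tau\log\theta\ge-2\varepsilon(K+L),$$

and $\psi(x)\ge-C\delta$. The first condition in (3.4) gives $g(x,v^i)\ge\psi(x)-C\delta$. Together these prove (2.2).

For (2.3), write $v=v^i$ and $\bar g=g(x,\cdot)$. A point $v'\in V$ with $\|v'-v\|\le\delta/2$ is within $\varepsilon^2$ of a node, and that node is within $\delta$ of $v$, both in the maximum norm. The function $h^d-\bar g$ is $L\varepsilon$-Lipschitz. So the second condition in (3.4) gives

$$\bar g(v')\le\bar g(v)+\kappa\delta^2,\qquad \kappa:=3m+2\sqrt mL .$$

Let $\hat v$ maximize $\bar g(v')-5\kappa\|v'-v\|^2$ over these points $v'$. Comparison with $v$ shows that

$$5\kappa\|\hat v-v\|^2\le\bar g(\hat v)-\bar g(v)\le\kappa\delta^2. \tag{4.5}$$

Hence $\|\hat v-v\|<\delta/2$, and $\hat v$ is a local maximizer over $V$ of the penalized function. By (A1) there is $\gamma\ge0$ with

$$\nabla\bar g(\hat v)-10\kappa(\hat v-v)=\nabla c(\hat v)\gamma,\qquad \gamma^Tc(\hat v)=0 .$$

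By (A1) and compactness, $\|\nabla c(v')w\|$ has a positive lower bound over all $v'\in V$ and unit vectors $w\ge0$ with $w^Tc(v')=0$. Thus $\|\gamma\|\le C$, and so $\|\nabla\bar g(v)-\nabla c(v)\gamma\|\le C\delta$. Finally, by Taylor's formula and (4.5),

$$-\gamma^Tc(v)=\gamma^T(c(\hat v)-c(v))\le\nabla\bar g(v)^T(\hat v-v)+C\delta^2\le\bar g(\hat v)-\bar g(v)+C\delta^2\le C\delta^2 .$$

So $\gamma$ satisfies (2.3) with $\eta=C\delta$, and then so does the minimizer $\gamma^i$. □

We now add fast steps for the equation $P(z)=0$. An output may contain several indices near one attainer, so we first merge them.

Given an output with $\lambda_0>0$, form the list of triples $(u_i,v^i,\gamma^i)$ with $u_i=\lambda_i/\lambda_0$. Choose an ordered pair $i\ne j$ that minimizes $u_i\|v^i-v^j\|$, add $u_i$ to $u_j$, and delete the $i$th triple. Repeat until one triple is left, and then delete it. This produces lists of lengths $p,p-1,\dots,0$. Together with $x$ and $w^i=u_i\gamma^i$, each list defines a *candidate* $z^0$.

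**Algorithm 4.2** For $K=1,2,\dots$ do the following.

**Step 1. (Safe steps)** Run Algorithm 4.1, starting from the previous output or from a fixed initial point.

**Step 2. (Fast steps)** If $\lambda_0>0$, then from each candidate $z^0$ in turn run

$$z^{\nu+1}=z^\nu-Q_\nu^{-1}P(z^\nu),\qquad Q_\nu\in\partial P(z^\nu).$$

Abandon the run as soon as $Q_\nu$ is singular or one of the following tests fails, where $x(z)$ is the $x$-part of $z$:

$$\|Q_\nu^{-1}\|\le K,\qquad\|P(z^\nu)\|\le2^{-\nu},\qquad\max_{v\in W_{\nu+1}}g(x(z^\nu),v)\le2^{-\nu}. \tag{4.6}$$

Step 1 does not use the results of Step 2. We call Step 1 alone, carried out for $K=1,2,\dots$, the *global phase*.

## 5 Convergence analysis

The iteration bound needs one more assumption.

**(A2)** There is $L\ge1$ such that the data are $L$-bounded at all iterates of Algorithm 4.1 under consideration.

This holds whenever those iterates are bounded. For example, let $f$ have bounded level sets and let $\psi(x^0)<0$. For all large $K$ we have $G(x^0)\le-\tau$. Then (4.3) gives $f(x^\nu)\le f(x^0)+1$ on every such run started at $x^0$.

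**Theorem 5.1** *Let (A1) and (A2) hold. Algorithm 4.1 stops after at most $C\Theta^3\delta^{-2}$ iterations. It returns a $C\delta$-solution with $\psi(x)\le[\psi(x^0)]_++C\delta$. Consequently, for every $\eta\in(0,\frac12]$, the global phase produces an $\eta$-solution after at most*

$$C\,\eta^{-2}\log^3(1/\eta)$$

*iterations in total. Each iteration solves one positive definite linear system of order $n$. If these systems are solved by conjugate gradients, at most $C\eta^{-5/2}\log^4(1/\eta)$ matrix–vector products are needed. The constants depend only on $L$, $m$ and $c$.*

*Proof* By Lemma 4.1, every step satisfies the hypothesis of Lemma 4.2 with the same $\Delta$. Since $G(x^0)\le L+\delta$, at most $1+(L+\delta)/\Delta$ steps start from points with $G\ge0$. After that, $G$ stays negative and $Y$ stays positive.

We have $1-e^{-\Delta/\tau}\ge(1+\tau/\Delta)^{-1}$. So the first inequality in (4.3) gives $Y\ge e^{-L/\tau}$ after $\lceil1+\tau/\Delta\rceil$ further steps. Since $Y\le e^{L/\tau}$, the second inequality allows at most $2L/\Delta$ more. The number of iterations is therefore at most

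$$4+(3L+\delta+\tau)/\Delta\le C\Theta^3\delta^{-2}.$$

Proposition 4.1 describes the output. The bound on $\psi$ follows from $G(x)\le[G(x^0)]_+$ and (4.4).

Let $C_1\ge1$ be the constant of Proposition 4.1, and take the first $K$ with $C_1\delta\le\eta$. Then $2\le K\le C\log(1/\eta)$. Also $\delta\ge\eta/(2C_1)$, because $\delta$ falls by at most a factor 2 when $K$ increases by one. The quantities $\Theta^3\delta^{-2}=\Theta4^K$ grow at least geometrically. Their sum up to this $K$ is thus at most $C\eta^{-2}\log^3(1/\eta)$.

By Proposition 3.2, the condition number of $A$ is at most $1+17mL^2/\delta$. The conjugate gradient iterates started at zero satisfy the equality in (4.1). By the standard convergence estimate they satisfy the inequality after at most $CK\delta^{-1/2}$ steps. Summing as before proves the last bound. □

The matching lower bound is a direct consequence of a theorem of Carmon, Duchi, Hinder and Sidford.

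**Theorem 5.2** *There are absolute constants $L_0,c_0>0$ with the following property. Consider a deterministic method, defined for all $n$, that learns about the data only through their values and derivatives at query points $x$, for all $v$ at once. For every small $\eta$ there is a problem satisfying (A1), with data that are $L_0$-bounded everywhere, such that none of the first $c_0\eta^{-2}$ query points belongs to an $\eta$-solution.*

*Proof* In [3, Theorem 1 with $p=1$ and its proof], a smooth function $\bar f_T$ on $R^T$ is constructed with $|\bar f_T|\le12T$, $\|\nabla\bar f_T\|\le23\sqrt T$, and Hessian bounded by an absolute constant. It is shown there that, for every deterministic method, some matrix $H$ with orthonormal columns has the following property. On $f(x)=\eta^2\bar f_T(H^Tx/\eta)$, the first $T$ query points all satisfy $\|\nabla f\|>\eta$.

Take $T=\lfloor\eta^{-2}\rfloor$, so that $f$ and its first two derivatives are bounded by an absolute constant. Take $g\equiv-1$ and $c(v)=(-v,v-\frac12)$. For $\eta<1$, condition (2.2) forces $p=0$. Then (2.1) says that $\|\nabla f(x)\|\le\eta$. □

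By Lemma 4.1, each of our iterations uses $O(\log(1/\eta))$ query points. So the iteration bound in Theorem 5.1 is optimal up to logarithmic factors.

The next theorem does not need (A2).

**Theorem 5.3** *Let (A1) hold. Algorithm 4.2 is well defined, and one of the following cases occurs.*

(i) *Some call of Algorithm 4.1 does not stop. Its iterates then have no accumulation point.*

(ii) *There are infinitely many calls. Every accumulation point of their outputs $x$ is then a feasible Fritz John point or an infeasible stationary point of $\psi$. It is a stationary point of (1.1) if EMFCQ holds there.*

(iii) *Some fast run is never abandoned. It then converges Q-superlinearly to a zero of $P$ whose $x$-part is a stationary point of (1.1). The rate is Q-quadratic if the second derivatives of $f,g,c$ are locally Lipschitz.*

*Proof* The data are $L$-bounded on each bounded set for some $L$. So every line search ends by Lemma 4.1, and the three cases are exhaustive.

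(i) Suppose a subsequence of the iterates is bounded. Along it, Lemma 4.1 holds with one $\Delta>0$, and all other steps have $F(\alpha d)<0$. By Lemma 4.2, $G$ becomes negative and then $Y(x^\nu)\to\infty$. But $Y\le e^{-f/\tau}$ is bounded on the subsequence, a contradiction.

(ii) Along a convergent subsequence of outputs, Proposition 4.1 holds with one constant, and $\delta\to0$. Apply Lemma 2.2.

(iii) By (4.6), $\|z^{\nu+1}-z^\nu\|\le K2^{-\nu}$. So $z^\nu$ converges to some $z^*$, and $P(z^*)=0$. Every $v\in V$ is a limit of nodes in $W_{\nu+1}$, so the third test gives $\psi(x(z^*))\le0$. Finally,

$$\|z^{\nu+1}-z^*\|\le K\|P(z^\nu)-P(z^*)-Q_\nu(z^\nu-z^*)\|,$$

and Lemma 2.1 gives the rates. □

To an output with $\lambda_0>0$ attach the measure $\mu=\sum_iu_i[v^i]$, where $[v]$ is the unit mass at $v$. Define $\mu^*$ in the same way for a solution $z^*$ of (1.2) with distinct attainers. We call $z^*$ an *accumulation point of the global phase* if, along a subsequence of outputs, $\lambda_0>0$, $x\to x(z^*)$ and $\mu\to\mu^*$ weakly.

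**Theorem 5.4** *Let (A1) hold. If the global phase has an accumulation point $z^*$ at which $P$ is CD-regular, then case (iii) of Theorem 5.3 occurs.*

*Proof* Suppose every fast run is abandoned. Let $p^*$ be the number of attainers of $z^*$. We first show that along the subsequence, after reordering, the candidates of length $p^*$ converge to $z^*$. This is clear for $p^*=0$, so let $p^*\ge1$.

A weak limit of measures with fewer than $p^*$ atoms has fewer than $p^*$ atoms. Hence $p\ge p^*$ eventually. Now consider lists of a fixed length $p>p^*$ whose measures converge to $\mu^*$. We claim that

$$\min_{i\ne j}u_i\|v^i-v^j\|\to0 .$$

Otherwise, along a further subsequence, all weights would stay away from zero and all indices would stay apart. Then $\mu^*$ would have $p$ atoms, which is false.

A merge changes the integral of a 1-Lipschitz function by at most this minimum. So the merged measures also converge to $\mu^*$. After at most $n$ merges we obtain lists of length $p^*$ whose measures converge to $\mu^*$. Their weights and indices converge to those of $z^*$ after reordering.

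Each surviving pair $(v^i,\gamma^i)$ satisfies (2.3) with $\eta\to0$. As in Lemma 2.2, the $\gamma^i$ are bounded. Every limit of the candidates is therefore a zero of $P$ that agrees with $z^*$ except possibly in the $w^i$. Such zeros form a convex set, and $z^*$ is isolated by Lemma 2.1. Hence the candidates converge to $z^*$.

By Lemma 2.1, a run started close enough to $z^*$ has uniformly bounded $\|Q_\nu^{-1}\|$ and satisfies $\|z^\nu-z^*\|\le2^{-\nu}\|z^0-z^*\|$. The functions $P$ and $\psi$ are locally Lipschitz, $P(z^*)=0$ and $\psi(x(z^*))\le0$. So for large $K$ in the subsequence, the run passes (4.6) for every $\nu$. This is a contradiction. □

**Corollary 5.1** *Let (A1) hold, and let the iterates of the global phase lie in a compact set on which EMFCQ holds. Suppose $P$ is CD-regular at every solution of (1.2) with distinct attainers and with $x$ in that set. Then Algorithm 4.2, which is not given $p$, converges Q-superlinearly to a zero of $P$ whose $x$-part is stationary. The rate is Q-quadratic if the second derivatives of the data are locally Lipschitz.*

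*Proof* Every call stops, by Theorem 5.1. By Lemma 2.2, a subsequence of outputs converges to a $0$-solution with $\lambda_0>0$. Apply (2.5), delete zero weights, and combine equal attainers by adding their $u_i$ and $w^i$. The result is an accumulation point of the global phase, so Theorem 5.4 applies. □

## 6 Final remarks

With temperatures proportional to distance in the index set, a smoothing Newton-type method converges globally under (A1) alone, in the sense of Theorem 5.3. Under (A2) it also attains the optimal exponent among deterministic bounds that are independent of $n$.

Theorem 5.1 counts iterations. Each one evaluates $g$ and $\nabla_xg$ at up to $\varepsilon^{-2m}$ nodes and sweeps through (3.1), so the method is meant for many variables and a low-dimensional index set. The count excludes Step 4 of Algorithm 4.1, which occurs $O(\log(1/\eta))$ times. It also excludes the fast steps. If one stops when (4.6) holds with $2^{-\nu}\le\eta$, these add $O(n\log^2(1/\eta))$ linear systems.

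We have not tested the method numerically, and the constants were chosen to keep the proofs short. We do not know whether the logarithmic factors can be removed, or whether Lipschitz Hessians allow an exponent below 2 for (2.1)–(2.4) with one linear system per iteration.
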